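# The Error Exponent of Certified Robust Dual Control for Prestabilized Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the confidence with which quadratic performance can be certified after an unknown linear system has been explored for $T$ steps under a hard bound on the input energy. The state is measured, the noise is Gaussian, and the prior stems from initial data of length proportional to $T$. A known feedback is assumed to stabilize the initial credibility region at the confidence level in question, and the exploration must yield a state feedback together with a quadratic storage function. In this setting we find the exact threshold for the exponential decay rate of the failure probability, over all causal strategies. It is the minimum, over the model and the noise covariance that the data appear to follow, of the value of a semidefinite program plus a relative entropy. One exploration controller, scheduled online on a dual variable of the robust synthesis problem, attains the threshold for all noise variances below a given bound. In an example with $n$ states, every input sequence fixed in advance needs more energy by a factor of order $n$.

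## I. Introduction

The input of an uncertain system both steers the state and produces information, which is the subject of *dual control* [1]. A tractable form of this problem separates two phases: an experiment is run first, and a robust controller is applied afterwards. The experiment should be the cheapest one after which a performance specification holds with probability $1-\delta$ [2].

The designs in [3], [4] predict the uncertainty that will remain after exploration and optimize it by semidefinite programming. Venkatasubramanian, Köhler, Berberich and Allgöwer [5] observed that exploration also moves the estimate, and they treated the future estimate as a scheduling variable. Their guarantee assumes that the empirical covariance equals its prediction. Later work replaces this assumption by excitation bounds for multisine inputs [6]–[8]. All of these results are sufficient conditions for particular families of inputs, and they leave open what the best experiment can achieve.

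Optimality is known for related questions. Adaptive designs are optimal up to constant factors for smooth decision losses [9] and for identification with centered excitation [10]. For bounded disturbances, there are online rules that keep a certificate margin from decreasing [11], constant-factor comparisons with an oracle [12], and exact limits for scalar plants known to the experimenter [13]. A minimax dual control problem is solved exactly for a class of single-input systems in [14].

A guarantee given before the experiment faces a further obstacle. A short pilot phase is misleading with probability much larger than $\delta$, while a long one uses up a fixed share of the budget. Hence one cannot simply estimate the plant and then run its optimal experiment. The same obstacle is central to fixed-budget best-arm identification [15].

This paper finds the exact limit, to exponential order in $\delta$, in all state and input dimensions. We keep the noise model, the prior and the performance criterion of [5], and we measure the cost by input energy as in [6]–[8]. We assume that the initial credibility region is prestabilized, and we require a quadratic certificate. This region stays fixed as $T$ grows, so the result is not local.

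The limit has a simple form. For each model and noise covariance that the data might appear to follow, solve the experiment design problem as if both were known. Then add the relative entropy of that noise covariance and take the worst case. We prove that no causal strategy does better, and that one strategy does this well without knowing either quantity. The reason is that the robustness margin of the best controller is a concave function of the data. To our knowledge, this exponent has not been determined before.

Section II states the problem. Section III establishes the concavity, a lower bound on the failure probability, and the scheduled exploration controller. Section IV contains the algorithm and the main theorem, and Section V concludes.

## II. Problem Statement

*Notation.* We write $|x|_X^2=x^\top Xx$, $\|\Delta\|_D^2=\operatorname{tr}(\Delta D\Delta^\top)$ and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The spectral norm is $\|\cdot\|$. Let $d=n+m$. Symmetric matrices of size $n+d$ have blocks indexed by $1,2$, and those of size $n+m$ have blocks indexed by $x,u$. For $\theta=[A\ \ B]\in\mathbb R^{n\times d}$, let
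$$\Psi_\theta=[I\ \ -\theta],\qquad \Gamma_\theta(D)=\begin{bmatrix}\theta\\ I\end{bmatrix}D\begin{bmatrix}\theta\\ I\end{bmatrix}^\top .$$
The letter $C$ denotes constants that depend on the problem data but not on $T$.

*Setting.* The plant is
$$x_{k+1}=A_{tr}x_k+B_{tr}u_k+w_k,\qquad x_0=0,\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and independent $w_k\sim\mathcal N(0,\sigma^2I)$. A bound $\bar\sigma\ge\sigma>0$ is known. Put $\theta_{tr}=[A_{tr}\ B_{tr}]$, $\phi_k=(x_k,u_k)$ and $\xi_k=(x_{k+1},\phi_k)$.

**Assumption 1.** The parameter $\theta_{tr}$ is independent of the noise and has density proportional to $\exp\big(-T\|\theta-\hat\theta_0\|_{D_0}^2/2\sigma^2\big)$, where $\hat\theta_0$ and $D_0\succ0$ are fixed.

This is the distribution obtained in [3], [5] from a flat prior and initial data with Gram matrix $TD_0$.

**Assumption 2.** For a given $\beta>0$, the matrix $A$ is Schur stable for every $\theta$ in $\Theta_0=\{\theta:\|\theta-\hat\theta_0\|_{D_0}^2\le\beta\}$.

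To exponential order, $\Theta_0$ is the initial credibility region for $\delta=e^{-T\beta/2\sigma^2}$. If a known gain $K_0$ stabilizes $\Theta_0$, as is required in [5], then the substitution $u=K_0x+e$ gives Assumption 2 with the probing signal $e$ as the input. Since $\Theta_0$ is compact,
$$\sum_{k=0}^{T}|x_k|^2\le C\sum_{k=0}^{T-1}\big(|u_k|^2+|x_{k+1}-\theta\phi_k|^2\big)\qquad\text{for all }\theta\in\Theta_0.\tag{2}$$

*Control goal.* The performance output is $z=C_zx+D_zu+D_ww$, and the specification is given by
$$\pi(w,z)=w^\top Q_pw+2w^\top S_pz+z^\top R_pz,\qquad R_p\succeq0 .$$
A *design* is a pair $(K,Y)$ with $Y\succ0$. It is *valid* for $\theta$ if, with $u=Kx$,
$$|(A+BK)x+w|_Y^2-|x|_Y^2+\pi(w,z)<0\qquad\text{for all }(x,w)\ne0.\tag{3}$$
This is the usual certificate of stability and quadratic performance, and it includes $\ell_2$-gain bounds. The plants for which a design is valid form an open convex set. We suppose that some design is valid for some plant.

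A *strategy* chooses each $u_k$ as a measurable function of the past and returns a design at time $T$. It may be randomized. For a given power $P>0$, it must satisfy
$$\sum_{k=0}^{T-1}|u_k|^2\le TP\qquad\text{on every path.}\tag{4}$$
It *fails* if its design is not valid for $\theta_{tr}$. We seek $\delta_T^\star$, the infimum of the failure probability over all strategies.

## III. Preliminaries

### A. Uncertainty bound and design margin

The prior and the data are summarized by
$$Z_t=\Gamma_{\hat\theta_0}(D_0)+\frac1T\sum_{k<t}\xi_k\xi_k^\top,\qquad \ell_Z(\theta)=\operatorname{tr}(\Psi_\theta Z\Psi_\theta^\top).$$
Let $\mu$ be Lebesgue measure on sequences of states, divided by $(2\pi\sigma^2)^{n/2}$ for each state. Under a deterministic strategy, the density of $(\theta_{tr},x_1,\dots,x_t)$ with respect to $d\theta\,d\mu$ is
$$\nu_T\exp\big(-T\ell_{Z_t}(\theta)/2\sigma^2\big),\qquad \nu_T=\det(TD_0/2\pi\sigma^2)^{n/2}.\tag{5}$$
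Every $Z\succeq0$ with $D:=Z_{22}\succ0$ decomposes as
$$Z=\operatorname{diag}(S,0)+\Gamma_{\hat\theta}(D),\qquad \ell_Z(\theta)=\operatorname{tr}S+\|\theta-\hat\theta\|_D^2,\tag{6}$$
where $\hat\theta$ is the least squares estimate and $S\succeq0$.

The *margin* of a design is the minimum of $\ell_Z$ over the plants for which it is not valid. Let $g(Z)$ be the supremum of the margin over all designs. It is finite, because no design is valid for $[2I\ \ 0]$.

**Lemma 1.** There is a convex cone $\mathcal M$ of symmetric matrices, described by linear matrix inequalities, with the following properties.

1. For each $M\in\mathcal M$, one design is valid for all $\theta$ with $\Psi_\theta M\Psi_\theta^\top\succ0$.
2. If a design is valid for some plant, then there is $M\in\mathcal M$ such that it is valid exactly when $\Psi_\theta M\Psi_\theta^\top\succ0$.

*Proof.* Use the standard variables $\bar Y=Y^{-1}$, $\bar K=K\bar Y$ and $x=\bar Y\zeta$. Let $H$ be the matrix of the quadratic form
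$$(\zeta,w)\mapsto|\zeta|_{\bar Y}^2-\pi\big(w,(C_z\bar Y+D_z\bar K)\zeta+D_ww\big),\qquad\text{and let}\quad E=\begin{bmatrix}0&I\\-\bar Y&0\\-\bar K&0\end{bmatrix}.$$
Then (3) reads $E^\top\Psi_\theta^\top\bar Y^{-1}\Psi_\theta E\prec H$. By Schur complements, this is equivalent to $H\succ0$ and $\Psi_\theta M_0\Psi_\theta^\top\succ0$, where $M_0=\operatorname{diag}(\bar Y,0)-EH^{-1}E^\top$. For $H\succ0$, the inequality $M\preceq M_0$ is equivalent to
$$\begin{bmatrix}\operatorname{diag}(\bar Y,0)-M&E\\E^\top&H\end{bmatrix}\succeq0 .$$
Here $E$ is affine in $(\bar Y,\bar K)$. So is $H$, apart from the term containing $R_p\succeq0$, which another Schur complement removes. Let $\mathcal M$ consist of the positive multiples of all such $M$, with $\bar Y\succ0$ and $H\succ0$. ∎

Let $\mathcal C$ be the set of symmetric $\Lambda$ such that $\Lambda_{11}=I$ and $\Lambda\succeq\Pi$ for some $\Pi$ with
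$$\Pi\succeq0,\qquad\operatorname{tr}\Pi_{11}=1,\qquad\langle\Pi,M\rangle\le0\quad\text{for all }M\in\mathcal M .\tag{7}$$
This set is closed and convex. Each $\Lambda\in\mathcal C$ has the form
$$|(y,\phi)|_\Lambda^2=|y-\bar\theta\phi|^2+|\phi|_R^2,\qquad\bar\theta=-\Lambda_{12},\quad R\succeq0.\tag{8}$$

The next lemma uses the lossless S-procedure, as in [3], [16], in the following form [17]. Suppose that $p^\top Qp>0$ for some $p$, and that $p^\top Mp>0$ for all $p\ne0$ with $p^\top Qp\ge0$. Then $M\succ\tau Q$ for some $\tau\ge0$.

**Lemma 2.** For $Z\succeq0$ with $Z_{22}\succ0$,
$$g(Z)=\inf_{\Lambda\in\mathcal C}\langle\Lambda,Z\rangle.\tag{9}$$
In particular, $g$ is concave, and $g(Z+\operatorname{diag}(W,0))=g(Z)+\operatorname{tr}W$ for $W\succeq0$. Moreover, $g(Z)$ is the supremum of $\operatorname{tr}S'+r$ subject to
$$Z\succeq\operatorname{diag}(S',0),\qquad Z+M\succeq\operatorname{diag}(S'+rI,0),\qquad M\in\mathcal M\cup\{0\}.\tag{10}$$

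*Proof.* The block $S$ in (6) adds $\operatorname{tr}S$ to all three quantities, so let $Z=\Gamma_{\hat\theta}(D)$. All three are then nonnegative. For $r>0$, put $Q=\operatorname{diag}(rI,0)-Z$ and $\mathcal B=\{\theta:\|\theta-\hat\theta\|_D^2\le r\}$.

Suppose first that $r<g(Z)$. By Lemma 1, some $M\in\mathcal M$ satisfies $\Psi_\theta M\Psi_\theta^\top\succ0$ on $\mathcal B$. Let $p=(v,q)\ne0$ satisfy $p^\top Qp\ge0$, that is, $|\hat\theta^\top v+q|_D^2\le r|v|^2$. Then $v\ne0$, and
$$\theta=\hat\theta-v(\hat\theta^\top v+q)^\top/|v|^2$$
lies in $\mathcal B$ and has $\Psi_\theta^\top v=p$. Hence $p^\top Mp>0$. Since $Q$ is positive on the vectors $(v,-\hat\theta^\top v)\neq0$, the S-procedure gives $M\succ\tau Q$. Every $\Pi$ as in (7) then satisfies $0>\tau(r-\langle\Pi,Z\rangle)$. Thus $\langle\Lambda,Z\rangle>r$ on $\mathcal C$, which proves "$\le$" in (9).

Suppose next that $r<\inf_{\mathcal C}\langle\Lambda,Z\rangle$. We claim that $M\succ Q$ for some $M\in\mathcal M$. Otherwise, separating $\mathcal M-Q$ from the positive definite cone gives a nonzero $\Pi\succeq0$ with $\langle\Pi,M\rangle\le0\le\langle\Pi,Q\rangle$ for all $M\in\mathcal M$. Since $D\succ0$, we have $\Pi_{11}\neq0$, and we normalize $\operatorname{tr}\Pi_{11}=1$. Then
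$$\Lambda=\Pi+\Psi_{\hat\theta}^\top(I-\Pi_{11})\Psi_{\hat\theta}$$
belongs to $\mathcal C$ and has $\langle\Lambda,Z\rangle=\langle\Pi,Z\rangle\le r$, a contradiction. The claim gives
$$\Psi_\theta M\Psi_\theta^\top\succ rI-(\theta-\hat\theta)D(\theta-\hat\theta)^\top\succeq0\quad\text{on }\mathcal B,$$
so $g(Z)\ge r$. This proves (9).

The claim also shows that $(0,r,M)$ satisfies (10). Conversely, (10) implies for every $\Lambda\in\mathcal C$ that
$$\langle\Lambda,Z\rangle\ge\operatorname{tr}S'+\langle\Pi,Z-\operatorname{diag}(S',0)\rangle\ge\operatorname{tr}S'+r.\qquad∎$$

### B. Exploration bounds

Suppose that the exploration data appear to follow a model $\vartheta\in\mathbb R^{n\times d}$ with noise covariance $W$. If both were known, the experiment design problem would be
$$\begin{aligned}V(\vartheta,W)=\sup_{D\succeq0}\ \ &g\big(Z_0+\Gamma_\vartheta(D)\big)\\ \text{s.t.}\ \ &D_{xx}\preceq\vartheta D\vartheta^\top+W,\qquad\operatorname{tr}D_{uu}\le P.\end{aligned}\tag{11}$$
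By (10), this is one semidefinite program in the experiment and the controller. It accounts for the shift of the estimate from $\hat\theta_0$ towards $\vartheta$. Let
$$J_\sigma(W)=\operatorname{tr}W-n\sigma^2-\sigma^2\log\det(W/\sigma^2)\ \ge0,$$
which is $2\sigma^2$ times the relative entropy of $\mathcal N(0,W)$ with respect to $\mathcal N(0,\sigma^2I)$. Define
$$\rho_\sigma=\inf_{\vartheta,\ W\succ0}\big[V(\vartheta,W)+J_\sigma(W)\big],\qquad\rho_0=\inf_\vartheta V(\vartheta,0).\tag{12}$$
Note that $\rho_\sigma\ge\rho_0\ge0$.

**Proposition 1.** Let Assumptions 1 and 2 hold and fix $W\succ0$. For a deterministic strategy and any $\vartheta$, let $\mathbb Q$ be the law of the states when $x_{k+1}=\vartheta\phi_k+\omega_k$ with independent $\omega_k\sim\mathcal N(0,W)$. Then $D=\frac1T\sum_{k<T}\mathbb E_{\mathbb Q}\,\phi_k\phi_k^\top$ is feasible in (11). If $g_\vartheta:=g(Z_0+\Gamma_\vartheta(D))\le\beta$, the failure probability $\delta$ of the strategy satisfies
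$$\delta\ge c_WT^{-1/2}\exp\Big(-\frac{T}{2\sigma^2}\big(g_\vartheta+J_\sigma(W)\big)\Big),$$
where $c_W>0$ does not depend on $T$, $\vartheta$ or the strategy.

*Proof.* Since $x_0=0$,
$$TD_{xx}\preceq\sum_{k=1}^T\mathbb E_{\mathbb Q}\,x_kx_k^\top=T(\vartheta D\vartheta^\top+W).$$
Together with (4), this gives feasibility. Moreover, $\mathbb E_{\mathbb Q}Z_T=Z_0+\Gamma_\vartheta(D)+\operatorname{diag}(W,0)$, so Lemma 2 yields
$$\mathbb E_{\mathbb Q}\,g(Z_T)\le g_\vartheta+\operatorname{tr}W.\tag{13}$$

Fix a path and decompose $Z_T$ as in (6) into $S$, $\hat\theta_T$ and $D_T$. The returned design is invalid for some $\theta$ with $\|\theta-\hat\theta_T\|_{D_T}^2\le g(Z_T)-\operatorname{tr}S$. Its valid set is open and convex, so it is invalid on a closed half-space containing $\theta$. Integrate (5) over this half-space, using $\mathbb P(\mathcal N(0,1)\ge t)\ge e^{-t^2/2}/(\sqrt{2\pi}(1+t))$ for $t\ge0$. This gives $\delta\ge\int f\,d\mu$ with
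$$f=\det(D_0^{-1}D_T)^{-n/2}\,\frac{\exp(-Tg(Z_T)/2\sigma^2)}{\sqrt{2\pi}\,\big(1+\sqrt{Tg(Z_T)}/\sigma\big)} .$$
The density $q=d\mathbb Q/d\mu$ satisfies $-\mathbb E_{\mathbb Q}\log q=\frac T2\log\det(eW/\sigma^2)$. By Jensen's inequality, $\log\delta\ge\mathbb E_{\mathbb Q}\log(f/q)$. Concavity and (13) then give
$$\log\delta\ge-\frac T{2\sigma^2}\big(g_\vartheta+J_\sigma(W)\big)-\frac n2\log\det(I+D_0^{-1}D)-\log\Big(\sqrt{2\pi}\,\big(1+\sqrt{T(\beta+\operatorname{tr}W)}/\sigma\big)\Big).$$

It remains to bound $D$. The least squares estimate $\theta'$ belonging to $Z_0+\Gamma_\vartheta(D)$ satisfies
$$\|\theta'-\hat\theta_0\|_{D_0}^2+\|\theta'-\vartheta\|_D^2\le g_\vartheta\le\beta.$$
Thus $\theta'\in\Theta_0$, and $\sum_k\mathbb E_{\mathbb Q}|x_{k+1}-\theta'\phi_k|^2\le T(\beta+\operatorname{tr}W)$. By (2), $\operatorname{tr}D\le C(P+\beta+\operatorname{tr}W)$. ∎

### C. Gain scheduling approach

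Exploration proceeds in episodes. In each of them the controller is scheduled on a pair $(\Lambda,\lambda)$. By (9), $\Lambda\in\mathcal C$ is a linear upper bound on the margin. By (8), it consists of a model and a weight on the regressor. The scalar $\lambda\ge0$ is the price of energy. Set
$$\eta=T^{-1/11},\qquad N=\lceil\eta^{-3}\rceil,\qquad b=\beta N/\eta,$$
$$\bar g=g(Z_0)+3\beta+2n\bar\sigma^2+1,\qquad\bar{\mathcal C}=\{\Lambda\in\mathcal C:\langle\Lambda,Z_0\rangle\le\bar g\}.$$
Since $\langle\Lambda,Z_0\rangle=\|\bar\theta-\hat\theta_0\|^2_{D_0}+\langle R,D_0\rangle$, the nonempty convex set $\bar{\mathcal C}$ is compact. Define the stage reward
$$h(y,x,u)=|(y,x,u)|_\Lambda^2+\eta|x|^2-(\lambda+\eta)|u|^2 .$$
A *plan* $\mathbf u$ of $j$ inputs guarantees the reward $F_j(x,\mathbf u)$, where $F_0=0$ and
$$F_{j+1}\big(x,(u,\mathbf u)\big)=\min_y\big[h(y,x,u)+F_j(y,\mathbf u)\big].\tag{14}$$
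Since $h(y,x,0)\ge0$, induction shows that $F_j$ is a quadratic form with
$$F_j(x,0)\ge0,\qquad F_{j+1}\big(x,(\mathbf u,0)\big)\ge F_j(x,\mathbf u).\tag{15}$$
In particular, the part of the bracket in (14) that is quadratic in $y$ is at least $|y|^2$.

**Episode controller.** An episode has $N$ steps. If $\lambda P\ge\beta$, commit to the zero plan. Otherwise, with $j$ steps left and current state $x$:

1. Maximize $F_j(x,\mathbf u)$ subject to the constraint that $|\mathbf u|^2$ plus the energy already spent in the episode is at most $b$. Take a maximizer of largest norm.
2. If the constraint holds with equality, commit to this plan for the rest of the episode. Otherwise apply its first input and plan again at the next step.

Number the states of an episode $x_0,\dots,x_N$, with $x_0$ arbitrary, and put
$$G=NZ_0+\sum_{k<N}\xi_k\xi_k^\top,\qquad c=\sum_{k<N}|u_k|^2\le b,$$
$$\Phi=\langle\Lambda,G\rangle+\lambda(NP-c)+\eta\sum_{k<N}|x_k|^2.\tag{16}$$
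Let $\kappa_\sigma=\min\{\rho_\sigma,\beta\}$, also for $\sigma=0$. The next lemma concerns all sequences of states and does not involve the true plant.

**Lemma 3.** For all large $T$, uniformly in $\Lambda\in\bar{\mathcal C}$, $\lambda\ge0$ and $x_0$,
$$\int e^{-\Phi/2\sigma^2}\,d\mu(x_1,\dots,x_N)\le2e^{-N(\kappa_\sigma-C\eta)/2\sigma^2},$$
and $\Phi\ge N(\kappa_0-C\eta)$ on every path.

*Proof.* Put $a=\langle\Lambda,Z_0\rangle+\lambda P\ge0$ and $h_k=h(x_{k+1},x_k,u_k)$. Then
$$\Phi=Na+\eta c+\sum_{k<N}h_k.$$
Call a path *committed* if the controller commits to a plan on it, and *free* otherwise.

**Part I: committed paths.** Let $v_k$ be the guaranteed reward of the plan in force at step $k$, and let $\hat y_k$ be the corresponding minimizer in (14). Both are functions of $x_0,\dots,x_k$. At the next step, the remainder of the plan is either kept or replaced by one that is at least as good. Hence
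$$h_k+v_{k+1}\ge v_k+|x_{k+1}-\hat y_k|^2.$$
We have $v_0\ge F_N(x_0,0)\ge0$ and $v_N=0$. On a committed path, either $a\ge\beta$ or $\eta c=\eta b=N\beta$. Therefore
$$\Phi\ge N\beta+\sum_{k<N}|x_{k+1}-\hat y_k|^2 .$$
Integrating over $x_N,\dots,x_1$ in turn, these paths contribute at most $e^{-N\beta/2\sigma^2}$.

**Part II: free paths.** Suppose that a free path exists. At its first step, the maximizer of largest norm is interior. The quadratic function $F_N(x_0,\cdot)$ is therefore strictly concave, since a flat direction would lead to a maximizer on the boundary. By (15), $F_j(0,\mathbf u)<0$ for all $j\le N$ and $\mathbf u\ne0$. So we may define
$$|x|_{X_j}^2=\max_{\mathbf u}F_j(x,\mathbf u),\qquad0=X_0\preceq X_1\preceq\dots\preceq X_N.$$
The bracket in (14) is quadratic, strictly convex in $y$ and strictly concave in $\mathbf u$. Exchanging minimum and maximum gives
$$|x|_{X_{j+1}}^2=\max_u\min_y\big[h(y,x,u)+|y|_{X_j}^2\big].\tag{17}$$
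The minimum is attained at $y=\vartheta_j\phi$, where $\vartheta_j=(I+X_j)^{-1}\bar\theta$. On a free path every plan is the unconstrained maximizer, so $u_k$ attains the maximum in (17) with $j=N-1-k$. Completing the square,
$$h_k+|x_{k+1}|_{X_j}^2=|x_k|_{X_{j+1}}^2+|x_{k+1}-\vartheta_j\phi_k|_{I+X_j}^2 .$$
Summing over $k$ shows that $\Phi\ge Na+\sum_k|x_{k+1}-\vartheta_j\phi_k|^2_{I+X_j}$. Thus $\Phi\geq Na$ on free paths, and their contribution to the integral is at most
$$\exp\Big(-\frac1{2\sigma^2}\sum_{l=0}^{N-1}\big[a+\sigma^2\log\det(I+X_l)\big]\Big).\tag{18}$$

**Part III: comparison with (12).** Define $X_j'$ in the same way from $h'=h-\eta|u|^2$. These matrices are nondecreasing in $j$, satisfy $0\preceq X_j'\preceq X_j$, and obey (17) with $h'$.

For $j<N$, let $f(x,u)=\min_y[h'+|y|^2_{X_j'}]$. By (17) at $x=0$, we have $f(0,u)\le-\eta|u|^2$. Also,
$$f(x,u)=|\phi|_{\Omega}^2+\eta|x|^2-(\lambda+2\eta)|u|^2\quad\text{with}\quad0\preceq\Omega\preceq\Lambda_{22}\preceq CI,$$
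where the upper bound on $\Omega$ follows by taking $y=0$. Hence
$$f(x,u)\le C|x|^2+C|x||u|-\eta|u|^2\le C|x|^2/\eta,$$
and so $\operatorname{tr}X_N'\le C/\eta$. For large $T$, monotonicity therefore yields an index $j\le C\eta^{-2}<N$ with $X_{j+1}'\preceq X_j'+\eta I$.

Put $X=X_j'$ and $\vartheta=(I+X)^{-1}\bar\theta$. The recursion for $X'_{j+1}$ shows that, for all $\phi=(x,u)$,
$$|(\vartheta\phi,\phi)|_\Lambda^2+|\vartheta\phi|_X^2\le|x|_X^2+(\lambda+2\eta)|u|^2 .$$
Take the inner product of this matrix inequality with any $D$ that is feasible in (11). This gives $\langle\Lambda,\Gamma_\vartheta(D)\rangle\le(\lambda+2\eta)P+\langle X,W\rangle$. By (9),
$$V(\vartheta,W)\le a+2\eta P+\langle X,W\rangle .$$
The choice $W=0$ gives $a\ge\rho_0-2\eta P$, which proves the pathwise claim. The choice $W=\sigma^2(I+X)^{-1}$ gives
$$a+\sigma^2\log\det(I+X)\ge\rho_\sigma-2\eta P.$$
All terms of the sum in (18) are nonnegative, and $X_l\succeq X$ for $l\ge j$. Since $j\le C\eta N$, the sum is at least $(N-j)(\kappa_\sigma-2\eta P)\ge N(\kappa_\sigma-C\eta)$. Adding the contribution of Part I completes the proof. ∎

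## IV. Dual Control

### A. Proposed algorithm

Between episodes, $\Lambda$ moves towards the linear bound in (9) that the data have raised least. The price $\lambda$ rises when energy is spent too quickly. Put
$$L=\lfloor T/N\rfloor,\qquad\alpha=\eta^{10}=1/(\eta T),\qquad P'=P-(1+\beta/P)\eta .$$

**Algorithm 1** (Gain-scheduled exploration).

1. Choose any $\Lambda_1\in\bar{\mathcal C}$ and set $\lambda_1=0$.
2. For $i=1,\dots,L$:
   - Run the episode controller with $(\Lambda_i,\lambda_i)$. Record $G_i$, $c_i$, and the sum $e_i$ of the squared norms of its $N+1$ states.
   - Set $\lambda_{i+1}=\max\{0,\lambda_i+\alpha(c_i-NP')\}$.
   - Call the episode *regular* if $e_i\le N\eta^{-3}$. In that case, let $\Lambda_{i+1}$ be the Euclidean projection of $\Lambda_i-\alpha G_i$ onto $\bar{\mathcal C}$. Otherwise set $\Lambda_{i+1}=\Lambda_i$.
3. Apply zero input until time $T$.
4. Return a design whose margin for $Z_{LN}$ is at least $g(Z_{LN})-\eta$.

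Each plan solves a trust-region problem. The projection is a convex program, and Step 4 is the semidefinite program of Lemma 2. All selections are from semialgebraic sets and are taken to be measurable. The algorithm uses neither $\sigma$ nor the value $\rho_\sigma$.

### B. Theoretical analysis

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $P>0$ and $0<\sigma\le\bar\sigma$.

(a) For all large $T$, Algorithm 1 satisfies (4), and its failure probability is at most
$$\exp\Big(-\frac T{2\sigma^2}\big(\min\{\rho_\sigma,\beta\}-CT^{-1/11}\big)\Big).$$

(b) If $\rho_\sigma<\beta$, then
$$\lim_{T\to\infty}-\frac1T\log\delta_T^\star=\frac{\rho_\sigma}{2\sigma^2}.$$

(c) For all large $T$, the failure probability $\delta=e^{-T\beta/2\sigma^2}$ is attainable if $\rho_\sigma>\beta$, and no strategy attains it if $\rho_\sigma<\beta$.

*Proof.* We first check the budget. We then bound the final margin by the scores of the episodes, path by path, and integrate this bound. The converse comes from Proposition 1.

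**Part I: the budget.** For large $T$ we have $P'>0$ and $NP\le b\le\eta T$. If $\lambda_i\ge\beta/P$, then $c_i=0$. Hence $\lambda_i\le\beta/P+\alpha b\le C$ for all $i$. Summing the update of $\lambda$ gives
$$\sum_ic_i\le TP'+\lambda_{L+1}/\alpha\le TP-\eta T+b\le TP,$$
which is (4). Summing $\lambda_{i+1}^2\le(\lambda_i+\alpha(c_i-NP'))^2$ gives $\sum_i\lambda_i(NP'-c_i)\le\alpha Lb^2/2$. Consequently,
$$\sum_i\lambda_i(NP-c_i)\le C\eta T.\tag{19}$$

**Part II: the scores.** For a regular episode, let $\Phi_i$ be the score (16). For an irregular one, put $\Phi_i=\lambda_i(NP-c_i)+\eta e_i$. In the latter case, for large $T$,
$$\Phi_i\ge-Cb+\tfrac12N\eta^{-2}+\tfrac12\eta e_i\ge\tfrac14N\eta^{-2}+\tfrac12\eta e_i .$$
The integral of $e^{-\Phi_i/2\sigma^2}$ over the irregular paths of one episode is thus at most
$$(2/\eta)^{nN/2}\,e^{-N\eta^{-2}/8\sigma^2}\le e^{-N\beta/2\sigma^2}.$$
Add the bound of Lemma 3, and integrate over the episodes from last to first. This gives
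$$\int\exp\Big(-\frac1{2\sigma^2}\sum_i\Phi_i\Big)d\mu\le3^Le^{-LN(\kappa_\sigma-C\eta)/2\sigma^2}\le e^{-T(\kappa_\sigma-C\eta)/2\sigma^2},\tag{20}$$
with a larger $C$ in the last step. On every path we also have
$$\sum_i\Phi_i\ge T(\kappa_0-C\eta).\tag{21}$$

**Part III: the margin.** Write $Z=Z_{LN}$ and let $\Lambda\in\bar{\mathcal C}$. In a regular episode, $\|G_i\|_F\le\operatorname{tr}G_i\le CN\eta^{-3}$. Since the projection is nonexpansive,
$$2\alpha\langle\Lambda_i-\Lambda,G_i\rangle\le\|\Lambda_i-\Lambda\|_F^2-\|\Lambda_{i+1}-\Lambda\|_F^2+\alpha^2\|G_i\|_F^2 .$$
Summation yields
$$\sum_{i\text{ regular}}\langle\Lambda_i-\Lambda,G_i\rangle\le C/\alpha+C\alpha LN^2\eta^{-6}\le C\eta T .$$
Now use $TZ\succeq\sum_{i\text{ regular}}G_i$, the bound (19), and $\sum_ie_i\le2\sum_k|x_k|^2$. For every path and every $\Lambda\in\bar{\mathcal C}$, we obtain
$$T\langle\Lambda,Z\rangle\ge\sum_i\Phi_i-C\eta T-2\eta\sum_{k=0}^T|x_k|^2.\tag{22}$$

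Let $\mathcal E$ be the event that $\theta_{tr}\in\Theta_0$ and $\sum_{k<T}|w_k|^2\le(2\beta+2n\bar\sigma^2)T$. On $\mathcal E$, (2) and (4) give $\sum_k|x_k|^2\le CT$. If the algorithm also fails, then Step 4 implies
$$g(Z)\le\ell_Z(\theta_{tr})+\eta<\bar g.$$
Every $\Lambda\in\mathcal C\setminus\bar{\mathcal C}$ has $\langle\Lambda,Z\rangle>\bar g$, so the infimum in (9) may be taken over $\bar{\mathcal C}$. By (22), failure on $\mathcal E$ implies
$$T\ell_Z(\theta_{tr})\ge\sum_i\Phi_i-C\eta T.\tag{23}$$

**Part IV: proof of (a).** Insert (23) into the density (5) and apply (20):
$$\mathbb P(\mathcal E\text{ and failure})\le\nu_T\operatorname{vol}(\Theta_0)\,e^{-T(\kappa_\sigma-C\eta)/2\sigma^2}.$$
Here $\nu_T\le CT^{nd/2}$. Chi-squared tail bounds give
$$\mathbb P(\mathcal E^c)\le\mathbb P\big(\chi^2_{nd}>T\beta/\sigma^2\big)+2^{nT/2}e^{-T(\beta+n\bar\sigma^2)/2\sigma^2}\le CT^{nd/2}e^{-T\beta/2\sigma^2}.$$
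The polynomial factors are absorbed in $e^{C\eta T}$. This proves (a).

**Part V: proof of (b) and (c).** Let $\rho_\sigma<\rho<\beta$, and choose $(\vartheta,W)$ with $V(\vartheta,W)+J_\sigma(W)\le\rho$. For every deterministic strategy, $g_\vartheta\le V(\vartheta,W)\le\beta$. Proposition 1 then gives $\delta\ge c_WT^{-1/2}e^{-T\rho/2\sigma^2}$. Conditioning on the random seed extends this bound to randomized strategies. Letting $\rho\downarrow\rho_\sigma$ and using (a) proves (b), and with it the second claim of (c).

If $\rho_\sigma>\beta$, then by compactness Assumption 2 also holds for some $\beta^+\in(\beta,\rho_\sigma)$. Applying (a) with $\beta^+$ proves the first claim. ∎

The pathwise bounds show that the same algorithm is also optimal against worst-case disturbances.

**Corollary 1.** Let Assumption 2 hold and let $\beta'<\beta$. Replace the stochastic model by the constraint
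$$\|\theta_{tr}-\hat\theta_0\|_{D_0}^2+\frac1T\sum_{k<T}|w_k|^2\le\beta'.$$
If $\beta'<\rho_0$ and $T$ is large, Algorithm 1 returns a valid design for every such pair $(\theta_{tr},w)$. If $\beta'>\rho_0$, no deterministic strategy does so, for any $T$.

*Proof.* Every admissible pair lies in $\mathcal E$ and has $\ell_Z(\theta_{tr})\le\beta'$. By (21) and (23), failure implies $\beta'\ge\kappa_0-C\eta$. This proves the first claim.

For the second, choose $\vartheta$ with $V(\vartheta,0)<\beta'$ and run the strategy on $x_{k+1}=\vartheta\phi_k$. As in Proposition 1, the empirical covariance is feasible in (11) with $W=0$, so $g(Z_T)<\beta'$. The returned design is thus invalid for some $\theta$ with $\ell_{Z_T}(\theta)<\beta'$. The pair $\theta_{tr}=\theta$, $w_k=(\vartheta-\theta)\phi_k$ is admissible and produces the same data. ∎

In general, the limit cannot be reached by inputs that are fixed before the experiment, such as the multisines of [6]–[8].

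**Proposition 2.** Let $m=n\ge3$, $s=1/n$, $\hat\theta_0=[0\ \ I]$, $D_0=I$, $\sigma\le1$ and $0<\varepsilon\le1/(6\sqrt n)$. Require an $\ell_2$-gain below $\gamma=1/(1-\varepsilon)$ from $w$ to $z=x$, with failure probability $e^{-T(1-s)^2/2\sigma^2}$. For large $T$, Algorithm 1 achieves this with $P=36n/\varepsilon^2$. No strategy whose inputs are chosen in advance, even randomly, achieves it with $P\le n^2/(144\varepsilon^2)$.

*Proof.* Here $\pi(w,z)=|z|^2-\gamma^2|w|^2$, and Assumption 2 holds with $\beta=1-s$.

**Part I: scheduled exploration.** By Theorem 1(a), it suffices to show $\rho_0\ge1-s$. The inequality $|y+w|^2\le|y|^2/\varepsilon+\gamma|w|^2$ shows that $(K,\gamma I)$ is valid whenever the closed-loop matrix has norm below $\varepsilon$.

Fix $\vartheta=[A\ B]$. Let $B$ have singular values $\varsigma_1\le\dots\le\varsigma_n$ and right singular vectors $v_i$. Put $U=\sum_ip_iv_iv_i^\top$, with $p_1=(32+4n)/\varepsilon^2$ and $p_i=32/\varepsilon^2$ for $i>1$. Then $D=\operatorname{diag}(BUB^\top,U)$ is feasible in (11) with $W=0$.

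For $Z=Z_0+\Gamma_\vartheta(D)$, let $\hat\theta=[\hat A\ \hat B]$ minimize $\ell_Z$, with value $t$, and put $r=1-s-t$. Since $g(Z)\ge t$, we may assume $r>0$. Minimizing over the input matrix alone gives
$$t\ge\sum_i\frac{p_i}{1+p_i}(1-\varsigma_i)^2 .$$
As $t<1$, this forces $\varsigma_2\ge1/4$. Whenever $\varsigma_i\ge1/4$, we have $\varepsilon^2p_i\varsigma_i^2\ge2\ge2r$. If $\varsigma_1<1/4$, then $t\ge1-2\varsigma_1-s/4$, and hence
$$r\le2\varsigma_1-s/2\le2\varsigma_1^2/s\le\varepsilon^2p_1\varsigma_1^2/2.$$
In all cases, $BUB^\top\succeq(2r/\varepsilon^2)I$.

Since $\|\hat\theta-\hat\theta_0\|_F^2\le t$, the number $\hat\varsigma=1-\|\hat B-I\|$ is positive and $\|\hat A\|^2+r\le2\hat\varsigma$. So $K=-\hat B^{-1}\hat A$ satisfies $r\|K\|^2\le1$. For every $\theta$ with $\ell_Z(\theta)\le1-s$ we have $\|\theta-\hat\theta\|_D^2\le r$, and therefore
$$\Big\|\theta\begin{bmatrix}I\\K\end{bmatrix}\Big\|^2\le r\,\Big\|D^{-1/2}\begin{bmatrix}I\\K\end{bmatrix}\Big\|^2\le\frac{\varepsilon^2}2+\frac{\varepsilon^2}{32}<\varepsilon^2 .$$
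Thus $V(\vartheta,0)\ge g(Z)\ge1-s$.

**Part II: predetermined inputs.** Condition on the random seed. There is a unit vector $v$ with $\sum_k(v^\top u_k)^2\le TP/n$. Put $B=I-(1-2s)vv^\top$ and $\theta_\pm=[\pm3\varepsilon vv^\top\ \ B]$.

If a stable closed-loop matrix $A_c$ has gain below $\gamma$, then the frequencies $0$ and $\pi$ give $|(I\pm A_c)v|>1-\varepsilon$. The impulse response gives $1+|A_cv|^2<\gamma^2$. Hence
$$2|v^\top A_cv|<\gamma^2-(1-\varepsilon)^2\le6\varepsilon.$$
Under a common gain $K$, the values of $v^\top A_cv$ for $\theta_+$ and $\theta_-$ differ by $6\varepsilon$. So no design is valid for both.

Apply Proposition 1 with $\vartheta=[0\ B]$ and $W=\sigma^2I$. Since $v^\top D_{xx}v\le\sigma^2+4s^2P/n$, evaluating $\ell$ at $\theta_\pm$ gives
$$g_\vartheta\le(1-2s)^2+9\varepsilon^2\big(2+4s^2P/n\big)\le(1-2s)^2+\tfrac34s\le(1-s)^2-\tfrac14s .$$
As $J_\sigma(W)=0$, the failure probability exceeds the required level for large $T$. ∎

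### C. Discussion

Theorem 1(c) decides whether a given power suffices for a given confidence, except on the boundary $\rho_\sigma=\beta$. It also shows that the viewpoint of [5] is the right one: the future model enters (12) as a parameter over which the worst case is taken. To reach the limit, the exploration itself must in general depend on the data, as Proposition 2 shows.

The term $J_\sigma$ replaces the covariance approximation of [5]. Clipping the eigenvalues of $W$ at $\sigma^2$ increases neither term in (12), so only $W\preceq\sigma^2I$ matters. Process noise excites the system for free, and $J_\sigma$ accounts exactly for the risk that it supplies less excitation than expected.

Several ingredients have precedents. Steering averaged data towards a convex set by online gradient steps goes back to [18]–[20], and no-regret learners are used for fixed-confidence bandit problems in [21]. The update of $\lambda$ is a virtual queue [22]. The data Gram matrix is the information state in minimax adaptive control [23]. The log-determinant in (18) is familiar from risk-sensitive control [24] and from large deviations of autoregressive estimators [25]. Proposition 1 is a change-of-measure bound of the kind used in [15]. The main new step is Lemma 3, which shows that each linear bound in (9) can be driven to the level (12) without knowledge of the plant.

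The result has the following limits.

- The converse applies to strategies that return a quadratic storage function. A gain alone might be obtainable with higher confidence.
- The budget concerns the input or probing energy, not the LQR cost of [5].
- For $\rho_\sigma\ge\beta$, the theorem shows only that the optimal exponent is at least $\beta/2\sigma^2$.
- The error term $T^{-1/11}$ has not been optimized.
- The outer minimization in (12) is not a convex program as stated. It is needed to evaluate the guarantee, but not to run the algorithm.

## V. Conclusion

For prestabilized linear systems with Gaussian noise and a hard energy budget, we have found the exact exponential threshold for the confidence with which quadratic performance can be certified after exploration. The threshold is the worst case of a nominal semidefinite program, penalized by a relative entropy. A single gain-scheduled exploration controller attains it for all noise variances below a given bound. Hard budgets on the state cost and output feedback remain open.
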